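# A SHARP ESTIMATE IN THE NORMAL APPROXIMATION OF U-STATISTICS IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the error of the normal approximation, on balls with a given center, for nondegenerate Hilbert space valued U-statistics of any fixed degree $m$ based on independent identically distributed observations. The first canonical function is assumed to have a third moment, and the $k$th, $2\le k\le m$, a weak moment of order $(2k+1)/(2k-1)$. If the covariance operator of the first canonical function has six nonzero eigenvalues, the estimate is of order $n^{-1/2}$, is linear in these moments, and has the form of the unimprovable estimate for sums. With only $d\le5$ eigenvalues under control, its order is $n^{-d/12}$. Examples show that the weak moment conditions cannot be relaxed, and that the estimate is attained, up to a constant, for shifted balls and kernels depending on $n$.

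**Key words.** U-statistic, Hilbert space, Berry–Esseen estimate, weak moments, covariance operator, lower estimates

## 1. Introduction

Throughout, $H$ is a real separable Hilbert space and $X_1,\dots,X_n$ are independent observations with a common law $P$. Given a symmetric $H$-valued kernel $\Phi$ of $m$ variables with $\mathbf E\|\Phi\|<\infty$ and $\mathbf E\Phi=0$, put
$$U_n=\binom nm^{-1}\sum_{|I|=m}\Phi(X_I),$$
where $I\subset\{1,\dots,n\}$ and $X_I=(X_i)_{i\in I}$.

For a symmetric integrable function $w$ of $k$ variables and $0\le j\le k$, let $\pi_jw(x_1,\dots,x_j)$ be its integral with respect to $(\delta_{x_1}-P)\times\dots\times(\delta_{x_j}-P)\times P^{k-j}$. The function $\pi_jw$ is *canonical*, that is, its integral in any one variable vanishes. In terms of $g_k=\pi_k\Phi$, Hoeffding's decomposition reads
$$U_n=\sum_{k=1}^m\binom mk\binom nk^{-1}\sum_{|I|=k}g_k(X_I).\tag{1}$$

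Suppose that $0<\sigma^2=\mathbf E\|g_1\|^2<\infty$. We write $V$ for the covariance operator of $g_1(X_1)$, $\sigma_1^2\ge\sigma_2^2\ge\cdots$ for its eigenvalues (completed by zeros if necessary), and $Y$ for a centered Gaussian vector with covariance $\sigma^{-2}V$. The quantity to be estimated is
$$\Delta_n(a)=\sup_r\bigl|\mathbf P\{\|\widehat U_n-a\|<r\}-\mathbf P\{\|Y-a\|<r\}\bigr|,\qquad \widehat U_n=\frac{n^{1/2}}{m\sigma}U_n,\quad a\in H.$$

Early results on $\Delta_n(0)$ are collected in [11]. For $m=2$ and $\beta=\mathbf E\|\Phi\|^3$, Borovskikh, Puri and Sazonov [3] proved that
$$\Delta_n(a)\le c(1+\|a\|^3)\,\sigma^4\Bigl(\prod_{j=1}^9\sigma_j^{-1}\Bigr)\sigma_9^{-1}\beta^2n^{-1/2},\tag{2}$$
and they expected that the dependence on $\beta$ and on the eigenvalues could be improved. The natural benchmark is the theorem of Zalesskii, Sazonov and Ul'yanov [19] for sums. It states that, for $m=1$ and with an absolute constant $c$,
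$$\Delta_n(a)\le c(1+\|a\|^3)\,\sigma^3\Bigl(\prod_{j=1}^6\sigma_j^{-1}\Bigr)\mathbf E\|g_1\|^3\,n^{-1/2}.\tag{3}$$
By Senatov's examples [15], the sixth eigenvalue cannot be dispensed with. When only five eigenvalues and the third moment are controlled, the best uniform order for sums is $n^{-5/12}$; see the account of his work in [12].

More recently, Chakraborty and Das [6] obtained the order $n^{-1/8}$ for $\Delta_n(0)$, for any degree and without assuming identical distributions. They use two eigenvalues and the fourth moment of the kernel. For sums with a fourth moment, Naumov, Samsonov, Spokoiny and Ulyanov [12] showed that five eigenvalues suffice for the order $n^{-1/2}$. The estimates of [4], [16] for nonlinear statistics cover all convex sets, but depend on the dimension.

On the real line, much less than a third moment of the kernel is needed. For $m=2$, the order $n^{-1/2}$ holds if $\mathbf E|g_1|^3$ and $\mathbf E|g_2|^{5/3}$ are finite [10]. The exponent $5/3$ cannot be lowered [1], and the weak moment of this order is enough [2]. Minimal conditions on the canonical functions are discussed further in [7], [11]. The moment exponents used below come from this real-valued theory.

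Here we extend (3) to U-statistics of every degree under such weak moment conditions. Thus in (2) the nine eigenvalues are replaced by six, the dependence on the moments becomes linear, and the third moment of $g_2$ is replaced by its weak moment of order $5/3$. These facts follow from a single estimate, valid for every spectrum. It is stated in section 2 and proved in section 3. Lower estimates are given in section 4.

The proof uses Götze's symmetrization [8], as developed in [18], [19], and in one boundary case it uses (3). Deleting the interactions within a block of observations is a classical device [5], [10], and iterated differences are familiar from Tikhomirov's method [17]. We combine these two devices into an induction on the degree (Lemmas 8 and 9), which is the main step.

## 2. The theorem

For $2\le k\le m$ let $p_k=(2k+1)/(2k-1)$, and set
$$\gamma_1=\sigma^{-3}\mathbf E\|g_1\|^3,\qquad \gamma_k=\sup_{x>0}x^{p_k}\,\mathbf P\{\|g_k\|>\sigma x\},\qquad \gamma=\gamma_1+\dots+\gamma_m .$$
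The spectrum enters through the numbers
$$\lambda_j=\sigma^{-2}\Bigl(\sum_{i\ge j}\sigma_i^4\Bigr)^{1/2}.$$
Such tail sums also occur in [9], [12]. Clearly $\gamma\ge1$ and $\sigma_j^2/\sigma^2\le\lambda_j\le1$.

**THEOREM.** *Let $0<\sigma<\infty$ and $\gamma<\infty$. Then, for $n\ge m$ and $a\in H$,*
$$\Delta_n(a)\le c(m)\prod_{j=1}^6\Bigl(\frac{\delta}{\max(\delta,\lambda_j)}\Bigr)^{1/2},\qquad \delta=(1+\|a\|)\bigl(\gamma n^{-1/2}\bigr)^{1/3},\tag{4}$$
*where $c(m)$ depends only on $m$. In particular, if $1\le d\le6$ and $\sigma_d>0$, then*
$$\Delta_n(a)\le c(m)\,(1+\|a\|)^{d/2}(\lambda_1\cdots\lambda_d)^{-1/2}\,\gamma^{d/6}\,n^{-d/12}.\tag{5}$$

Since $\gamma_k\le1+\sigma^{-3}\mathbf E\|g_k\|^3$, we have $\gamma\le c(m)\sigma^{-3}\beta$. Hence the case $d=6$ contains the estimate
$$\Delta_n(a)\le c(m)(1+\|a\|^3)\,\sigma^3\Bigl(\prod_{j=1}^6\sigma_j^{-1}\Bigr)\beta\,n^{-1/2}.\tag{6}$$
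Apart from constants, the right side of (2) equals that of (6) multiplied by $\beta/\sigma^3\ge1$ and by $\sigma^4/(\sigma_7\sigma_8\sigma_9^2)\ge1$.

The use of $\lambda_j$ gives a further gain, even over (3). If $V$ is the identity in $\mathbf R^D$, $D\ge6$, then $(\lambda_1\cdots\lambda_6)^{-1/2}$ is of order $D^{3/2}$, whereas $\sigma^6/(\sigma_1\cdots\sigma_6)=D^3$.

For identically distributed observations, (5) with $d=2$ improves the order $n^{-1/8}$ of [6, Proposition 2.2] to $n^{-1/6}$, under weaker moment conditions. Our examples attaining (4) have $a\ne0$, and we do not claim that its dependence on the spectrum is optimal for centered balls.

## 3. Proof of the theorem

By homogeneity we take $\sigma=1$. The letter $c$ stands for positive constants depending at most on $m$. Put
$$\varepsilon=\gamma n^{-1/2},\qquad \rho=1+\|a\|,$$
so that $\delta=\rho\varepsilon^{1/3}$, and let $B$ be the product in (4).

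If $\lambda_1\le\delta$, then $B=1$ and there is nothing to prove. Otherwise, let $d$ from now on be the largest $j\le6$ with $\lambda_j>\delta$. Then
$$\varepsilon^{1/3}\le\delta<\lambda_d\le1,\qquad \rho\le\varepsilon^{-1/3},\qquad B=\delta^{d/2}(\lambda_1\cdots\lambda_d)^{-1/2}\ge\delta^{d/2}\ge\delta^3\ge\varepsilon .\tag{7}$$
We may therefore assume that $\varepsilon$ is smaller than a suitable constant depending on $m$. Consequently $n\ge\varepsilon^{-2}$ is large. The numbers $T=\lambda_d^{1/2}/\varepsilon$ and $s_0=\varepsilon^{-1/360}/\delta$ satisfy
$$1\le1/\delta\le s_0\le\varepsilon^{-2/5},\qquad \varepsilon^{-5/6}\le T\le1/\varepsilon\le n/2.\tag{8}$$

For $u\ge0$ define
$$\Lambda_q(u)=\prod_{j=1}^q\max(1,u\lambda_j)^{-1/2},\qquad \Lambda=\Lambda_d .$$
The index $q$ always equals $d$, except that $q=7$ is also allowed when $d=6$ and $\lambda_7\ge\lambda_6/2$. The function $\Lambda_q$ is nonincreasing and equals $1$ on $[0,1]$, while $u^{q/2}\Lambda_q(u)$ is nondecreasing. In particular, a constant factor in the argument changes $\Lambda_q$ by at most a constant factor. Also,
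$$\Lambda(u)\le B(\delta u)^{-d/2},\quad\text{with equality for }u\ge1/\delta .\tag{9}$$
It follows that
$$\Lambda(u)\ge u^{-3}\quad(u\ge1),\qquad (\delta u)^3\Lambda(u)\le B\quad(u\le1/\delta),\tag{10}$$
$$\int_{1/\delta}^T\Lambda(\min(t,s_0))\,\frac{dt}t\le2B+B\varepsilon^{1/720}\log\frac1\varepsilon\le cB.\tag{11}$$

For a covariance operator $C$ with eigenvalues $\varkappa_1\ge\varkappa_2\ge\cdots$, let $\lambda_j(C)=(\sum_{i\ge j}\varkappa_i^2)^{1/2}$. This quantity is monotone in $C$. Being the Hilbert–Schmidt distance from $C$ to the operators of rank less than $j$, it is also 1-Lipschitz in the Hilbert–Schmidt norm. We have
$$\prod_{i\ge1}(1+u^2\varkappa_i^2)\ge\frac1{q!}\prod_{j=1}^q\max(1,u\lambda_j(C))^2 .\tag{12}$$
Indeed, let $l$ be the number of $j\le q$ with $u\lambda_j(C)>1$. The left side is at least $(u^{2l}/l!)\sum\varkappa_{i_1}^2\cdots\varkappa_{i_l}^2$, the sum being over distinct indices. It remains to note that a sum of the $\varkappa_i^2$ with $j-1$ indices omitted is at least $\lambda_j(C)^2$.

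Write $e_t(x)=\exp(it\|x\|^2)$. By (12), for $0<\theta\le1$, $t>0$ and $b\in H$,
$$|\mathbf Ee_t(\theta^{1/2}Y+b)|\le\prod_j(1+4t^2\theta^2\sigma_j^4)^{-1/4}\le c\Lambda_q(t\theta).\tag{13}$$

Fix $p=7/4$. We use two standard moment inequalities in Hilbert space (see [11], [14]). First, if $h$ is a symmetric canonical function of $k\le m$ variables and $\mathcal I$ is any family of $k$-element sets, then
$$\mathbf E\Bigl\|\sum_{I\in\mathcal I}h(X_I)\Bigr\|^p\le c\,|\mathcal I|\,\mathbf E\|h\|^p .\tag{14}$$
This is the von Bahr–Esseen inequality for martingales, applied $k$ times. Second, for independent centered $z_i$ with $\|z_i\|\le\ell$, Rosenthal's inequality gives
$$\mathbf E\Bigl\|\sum z_i\Bigr\|^{2r}\le c(r)\Bigl(\sum\mathbf E\|z_i\|^2+\ell^2\Bigr)^r,\qquad r=1,2,\dots\tag{15}$$

Let
$$\xi=n^{-1/2}g_1,\qquad \bar\xi=\xi\,\mathbf 1\{\|\xi\|\le1\},\qquad S_N=\sum_{i\le N}\bar\xi(X_i).$$
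Then $n\mathbf E\|\xi\|^3\le\varepsilon$ and $n\|\mathbf E\bar\xi\|\le\varepsilon$. By (15), $\mathbf E\|S_N\|^r\le c(r)$ for all $r>0$ and $N\le n$.

By a *polynomial of degree at most $k$* in $X_1,\dots,X_N$, where $N\le n$, we mean an expression
$$W=\sum_{j=0}^k\ \sum_{I\subset\{1,\dots,N\},\,|I|=j}h_j(X_I)$$
with $h_0\in H$ and symmetric canonical kernels $h_j\in L^p$. Its size is measured by
$$\mu(W)=\sum_{j=0}^kn^j\,\mathbf E\|h_j\|^p .$$
The weights are powers of $n$, whatever the value of $N$.

**LEMMA 1.** *There is a polynomial $W_n$ of degree at most $m$ in $X_1,\dots,X_n$ such that $\mathbf P\{\widehat U_n\ne S_n+W_n\}\le c\varepsilon$ and whose kernels satisfy*
$$\|h_0\|+n\mathbf E\|h_1\|\le c\varepsilon,\qquad n^k\mathbf P\{\|h_k\|>x\}\le c\varepsilon x^{-5/3}\quad(x>0,\ k\le m).\tag{16}$$
*Moreover, $\mu(W_n)\le c\varepsilon$ and $\mathbf E\|W_n\|^2\le c\varepsilon$.*

*Proof.* The sum $\sum\xi(X_i)$ differs from $S_n$ with probability at most $\varepsilon$. By (1), the rest of $\widehat U_n$ has kernels $u_0=u_1=0$ and $u_k$ with $\|u_k\|\le cn^{1/2-k}\|g_k\|$, $k\ge2$. Since $(k-\frac12)p_k=k+\frac12$ and $p_k>1$,
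$$n^k\mathbf P\{\|u_k\|>x\}\le c\varepsilon x^{-p_k},\qquad n^k\mathbf E(\|u_k\|-1)_+\le c\varepsilon\qquad(k\ge2).$$

Start from $h_j=u_j$. We modify these kernels in steps $k=m,m-1,\dots,1$, keeping the property
$$n^j\mathbf E\|h_j-u_j\|\le c\varepsilon,\qquad 0\le j\le m .$$
At step $k$ put $w=h_k\mathbf 1\{\|h_k\|>2\}$. As $\|w\|\le2(\|h_k\|-1)_+$, we have $n^k\mathbf E\|w\|\le c\varepsilon$. Subtract from the current expression the sum
$$\sum_{|I|=k}w(X_I)=\sum_{j=0}^k\binom{n-j}{k-j}\sum_{|I|=j}\pi_jw(X_I),$$
which is nonzero with probability at most $c\varepsilon$. The property is preserved because $\mathbf E\|\pi_jw\|\le2^j\mathbf E\|w\|$. The new kernel of order $k$ is $\pi_k(h_k-w)$. It is bounded by $2^{k+1}$, and later steps do not change it.

At the end, all kernels are bounded by $c$. Markov's inequality and $p_k\le5/3$ now give (16). Integrating the tail bound over $0<x\le c$ yields $n^k\mathbf E\|h_k\|^r\le c\varepsilon$ for $r=p$ and $r=2$. Together with orthogonality, this proves the last assertion. ∎

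**LEMMA 2.** *For $r=1,2,\dots$ we have $\mathbf E\|W_n\|^2\|S_n\|^{2r}\le c(m,r)\,\varepsilon$.*

*Proof.* Put $z_i=\bar\xi(X_i)-\mathbf E\bar\xi$ and $Z=\sum z_i$. Then $\|z_i\|\le2$ and $\sum\mathbf E\|z_i\|^2\le1$. Let $F$ be a square integrable function of the sample, with values in any Hilbert space, whose Hoeffding components $F_I$ vanish for $|I|>k$. If $\mathbf E_i$ denotes integration in $X_i$, the component of $F\otimes Z$ with index $I$ is
$$\sum_{i\in I}F_{I\setminus i}\otimes z_i+\sum_{i\in I}(1-\mathbf E_i)(F_I\otimes z_i)+\sum_{i\notin I}\mathbf E_i(F_{I\cup i}\otimes z_i).$$
It vanishes for $|I|>k+1$. By the Cauchy–Schwarz inequality, the second moments of these three sums, added over $I$, are at most $k+1$, $4k^2$ and $k$ times $\mathbf E\|F\|^2$, respectively. Hence $\mathbf E\|F\otimes Z\|^2\le c(k)\mathbf E\|F\|^2$. Apply this $r$ times, starting from $W_n$, and use $\|S_n\|\le\|Z\|+1$. ∎

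The next lemma bounds the characteristic function of the squared norm of a sum whose terms have been perturbed.

**LEMMA 3.** *Let $h$ be an $H$-valued function of one variable, and let $v=\varepsilon^{1/6}n\mathbf E\|h\|^p<\infty$. If $N\le n$, $0<t\le2T$ and $0<s\le\min(s_0,tN/n)$, then for every $b\in H$*
$$\Bigl|\mathbf Ee_t\Bigl(\sum_{i\le N}(\xi+h)(X_i)+b\Bigr)\Bigr|\le c\Lambda_q\bigl(\min(s,1/v)\bigr).\tag{17}$$
*In particular, $|\mathbf Ee_t(S_N+b)|\le c\Lambda_q(s)$.*

*Proof.* The last assertion is the case $h=\bar\xi-\xi$, for which $v\le\varepsilon\le1/s_0$.

In proving (17) we may assume that $s>4$ and $v\le1$. Put $l=[sn/(2t)]$ and $\theta=l/n$. Since $t\le n$, we have $2l\le N$ and $s/4\le t\theta\le s/2$. Conditioning on the remaining observations, we may take $N=2l$.

Let $X_i'$ be independent copies of the $X_i$, and set $\ell=16\varepsilon/\lambda_d\le16\varepsilon^{2/3}$. Define
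$$y_i^0=\tfrac12\bigl(\xi(X_i)-\xi(X_i')\bigr),\qquad y_i^1=\tfrac12\bigl(h(X_i)-h(X_i')\bigr),$$
$$y_i=(y_i^0+y_i^1)\,\mathbf 1\{\|y_i^0\|\le\ell,\ \|y_i^1\|\le\ell\},$$
and let $C$ be the covariance operator of $n^{1/2}y_1$. The vector $z=y_1-y_1^0$ satisfies $\|z\|^2\le\ell^{-1}\|y_1^0\|^3+\ell^{1/4}\|y_1^1\|^p$, so
$$n\mathbf E\|z\|^2\le\lambda_d/16+2v .$$
The covariance of $n^{1/2}y_1^0$ is $V/2$, whence $C+n\mathbf E\,z\otimes z\ge V/4$. Consequently $\operatorname{tr}C\le c$ and $\lambda_j(C)\ge\lambda_j/8-2v$ for $j\le q$. The last inequality implies
$$\max\bigl(1,\min(s,1/v)\lambda_j\bigr)\le24\max\bigl(1,s\lambda_j(C)\bigr),\qquad j\le q.\tag{18}$$

Let $r_i,r_i'$ be independent symmetric signs. Interchange $X_i$ and $X_i'$ whenever $r_i=-1$ and the indicator in $y_i$ equals $1$. This preserves the distribution of the sample. Thus the argument of $e_t$ in (17) is distributed as $b'+\sum r_iy_i$, where $b'$ does not depend on the signs. Denote the left side of (17) by $J$. The Cauchy–Schwarz inequality, followed by integration in $r_{l+1},\dots,r_{2l}$, gives
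$$J^2\le\mathbf E\prod_{j=l+1}^{2l}\bigl|\cos 2t(\Gamma,y_j)\bigr|,\qquad \Gamma=\sum_{i\le l}(r_i-r_i')y_i .$$

Put $u=t\theta^{1/2}$, and let $G$ be an independent centered Gaussian vector with covariance $C$. Recall that $|\cos x|\le1-x^2/3$ for $|x|\le1$. If $4t\ell\|\Gamma\|\le1$, the conditional expectation of the product given $\Gamma$ is therefore at most
$$\exp\{-u^2(C\Gamma,\Gamma)/2\}=\mathbf E\bigl(e^{iu(G,\Gamma)}\mid\Gamma\bigr).$$
In the same way, if $2u\ell\|G\|\le1$, then
$$\mathbf E\bigl(e^{iu(G,\Gamma)}\mid G\bigr)=\bigl[\mathbf E\bigl(\cos^2u(G,y_1)\mid G\bigr)\bigr]^l\le\exp\{-t^2\theta^2(CG,G)/3\}.$$
With $\varkappa_i$ denoting the eigenvalues of $C$, we obtain
$$J^2\le\prod_i\bigl(1+\tfrac23t^2\theta^2\varkappa_i^2\bigr)^{-1/2}+\mathbf P\{4t\ell\|\Gamma\|>1\}+\mathbf P\{2u\ell\|G\|>1\}.$$

By (12) and (18), the product is at most $c\Lambda_q(\min(s,1/v))^2$. Further, (7) and (8) give
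$$t\ell^2\le c\varepsilon\lambda_d^{-3/2}\le c\varepsilon^{1/2},\qquad t^2\ell^2(\theta+\ell^2)\le c\varepsilon^{1/2}s_0+c\varepsilon\le c\varepsilon^{1/10}.$$
Using moments of order $60$, with (15) for $\Gamma$, we see that both probabilities are at most $c\varepsilon^3\le cs_0^{-7}\le c\Lambda_q(s)^2$. ∎

From now on we write $\tau=\rho t$ and $\tau_1=\max(\tau^{1/2},\tau)$.

**LEMMA 4.** *Let $Z$ be a sum of $N$ independent vectors, $n/3\le N\le n$, each distributed either as $\bar\xi(X_1)$ or as $n^{-1/2}Y$. If $0<t\le1/\delta$, the derivatives of $\psi(x)=\mathbf Ee_t(Z-a+x)$ satisfy*
$$\|\psi^{(j)}(x)\|\le c\,\tau_1^j(1+\|x\|)^j\Lambda_q(t),\qquad j\le m+2 .$$

*Proof.* Write $Z=Z_0+Z_1+\dots+Z_{m+3}$ with independent terms, where each $Z_l$, $l\ge1$, is a sum of $[n/(6m+18)]$ identically distributed summands. By Lemma 3 or (13), $\sup_b|\mathbf Ee_t(Z_l+b)|\le c\Lambda_q(t)$ for $l\ge1$.

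The $j$th derivative of $e_t$ at $z$ along a unit vector $y$ is a linear combination of the functions $t^k(z,y)^{2k-j}e_t(z)$, $j/2\le k\le j$. Substitute $z=\sum Z_l-a+x$ and expand the power. Each resulting monomial is free of some $Z_l$ with $l\ge1$, and we integrate in that $Z_l$ first. All the $Z_l$ have bounded moments, so the term with index $k$ contributes at most
$$c\,t^k(\rho+\|x\|)^{2k-j}\Lambda_q(t)\le c\,\tau_1^j(1+\|x\|)^j\Lambda_q(t).$$
Polarization completes the proof. ∎

Let $F_Y$ be the distribution function of $\|Y-a\|^2$.

**LEMMA 5.** *For any distribution functions $F,F_0$ with characteristic functions $\varphi,\varphi_0$,*
$$\sup|F-F_Y|\le2\sup|F_0-F_Y|+c\int_0^T|\varphi(t)-\varphi_0(t)|\,\frac{dt}t+cB .$$

*Proof.* Let $\mathcal K$ be the law with characteristic function $(1-|t|/T)_+$. It gives mass at least $3/4$ to an interval $[-c/T,c/T]$. By the monotonicity of $F$, as in the proof of Esseen's inequality,
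$$\sup|F-F_Y|\le2\sup|(F-F_Y)*\mathcal K|+c\sup_x\bigl(F_Y(x+1/T)-F_Y(x)\bigr).$$
Write $F-F_Y=(F-F_0)+(F_0-F_Y)$ and apply Fourier inversion to $(F-F_0)*\mathcal K$. This produces the first two terms of the assertion.

By Esseen's bound for the concentration function [13] and (13), the last supremum is at most $cT^{-1}\int_0^T\Lambda(t)\,dt$. It remains to check that this integral is at most $cTB$. If $d\le3$, it is at most $1/\delta+TB$, and $TB\ge\varepsilon^{-5/6}\varepsilon^{1/2}\ge1/\delta$. If $d\ge4$, it is at most $3(\lambda_1\lambda_2\lambda_3)^{-1/2}$, and $TB\ge(\lambda_1\cdots\lambda_{d-1})^{-1/2}\ge(\lambda_1\lambda_2\lambda_3)^{-1/2}$. ∎

In the rest of this section, $F_0$ and $\varphi_0$ are the distribution function and the characteristic function of $\|S_n-a\|^2$.

**LEMMA 6.** *We have $\sup|F_0-F_Y|\le cB$.*

*Proof.* Suppose first that $d=6$ and $\lambda_7<\lambda_6/2$. Then $\sigma_6^4\ge\frac34\lambda_6^2$, so that $\lambda_j^2\le5\sigma_j^4+\lambda_6^2\le7\sigma_j^4$ for $j\le6$. The assertion follows from (3), since $S_n\ne\sum\xi(X_i)$ with probability at most $\varepsilon$.

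In the remaining cases take $q=d$ if $d\le5$, and $q=7$ if $d=6$. Replace the summands of $S_n$ one at a time by copies of $n^{-1/2}Y$, expanding the function $\psi$ of Lemma 4 to the second order at $0$. Each of the quantities
$$\|\mathbf E\bar\xi\|,\qquad \mathbf E\|\xi\|^2\mathbf 1\{\|\xi\|>1\},\qquad \mathbf E\|y\|^3(1+\|y\|)^3\quad(y=\bar\xi\ \text{ or }\ n^{-1/2}Y)$$
is at most $c\varepsilon/n$. Therefore
$$|\varphi_0(t)-\mathbf Ee_t(Y-a)|\le c\varepsilon(\tau^{1/2}+\tau^3)\Lambda_q(t),\qquad 0<t\le1/\delta .$$
The integral of the right side over $(0,1/\delta]$ with respect to $dt/t$ is at most
$$c\varepsilon+c\int_0^{1/\delta}(\delta t)^3\Lambda_q(t)\,\frac{dt}t\le cB .$$
For $d\le5$ the last inequality follows from (9). For $q=7$ it follows from $\lambda_7\ge\lambda_6/2$ and
$$(\delta t)^3\Lambda_7(t)\le B\min\{(t\lambda_6)^{1/2},(t\lambda_7)^{-1/2}\}.$$

On $[1/\delta,T]$ both characteristic functions are bounded by $c\Lambda(\min(t,s_0))$, by Lemma 3 and (13). Now use (11) and apply Lemma 5 to the pair $F_0,F_Y$. ∎

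We turn to the effect of $W_n$, beginning with the term of first order.

**LEMMA 7.** *For $0<t\le1/\delta$,*
$$|\mathbf E\,e_t'(S_n-a)W_n|\le c\varepsilon(\tau^{1/2}+\tau^{11/5})\Lambda(t).$$

*Proof.* Regard $\Psi=e_t'(S_n-a)$ as a symmetric function of the sample with values in the complexification of $H$. Put $\Psi_k=\pi_k\Psi$ and $A=\tau_1\Lambda(t)$. The kernels $h_k$ of $W_n$ are canonical, so
$$|\mathbf E\,\Psi W_n|\le\sum_{k=0}^mn^k\,\mathbf E\|\Psi_k\|\,\|h_k\| .$$
We have $\mathbf E(\Psi\mid X_1,\dots,X_k)=\psi'(S_k)$, where $\psi$ is the function of Lemma 4 for $Z=S_n-S_k$. Hence $\Psi_0$ and $\Psi_1$ are bounded by $cA$. By (16), the terms with $k\le1$ contribute at most $c\varepsilon A$.

Let $k\ge2$. By Lemma 4, the conditional expectation of $\Psi$ given the first $[n/2]$ observations has second moment at most $cA^2$. Its Hoeffding components of order $k$ are the $\Psi_k(X_I)$, and their orthogonality gives
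$$(n^k\mathbf E\|\Psi_k\|^2)^{1/2}\le cA .$$
Next, $\Psi_k(x_1,\dots,x_k)$ is the expectation of a $k$-fold difference of $\psi'$ with steps $\bar\xi(x_i)-\bar\xi(X_i)$, taken within the ball $\|x\|\le k$. Lemma 4 with $j=k+1$ and the inequality $\varepsilon^{1/3}\tau_1\le1$ give
$$(n^k\mathbf E\|\Psi_k\|^3)^{1/3}\le cA(\varepsilon^{1/3}\tau_1)^k\le cA\varepsilon^{2/3}\tau_1^2 .$$
By (16), for every $x>0$,
$$n^k\mathbf E\|h_k\|^2\mathbf 1\{\|h_k\|\le x\}\le c\varepsilon x^{1/3},\qquad n^k\mathbf E\|h_k\|^{3/2}\mathbf 1\{\|h_k\|>x\}\le c\varepsilon x^{-1/6}.$$
Hölder's inequality now yields
$$n^k\mathbf E\|\Psi_k\|\,\|h_k\|\le cA\bigl(\varepsilon^{1/2}x^{1/6}+\varepsilon^{4/3}\tau_1^2x^{-1/9}\bigr).$$
For $x=\varepsilon^3\tau_1^{36/5}$ the right side is $cA\varepsilon\tau_1^{6/5}$, and the lemma follows. ∎

To treat the remainder, fix $t\in[1/\rho,T]$, so that $1\le\tau\le\varepsilon^{-4/3}$. Put
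$$\eta=\tfrac1{20},\qquad K=120,\qquad R=\rho\tau^\eta,\qquad L=tR=\tau^{1+\eta},$$
$$M=\sup\{(1+u^2)\Lambda(u):0\le u\le\min(t,s_0)\},\qquad Q=\rho^2\tau^{-\eta}M .$$
Then $M\ge1$ and
$$L^p\le\tau^{2-3\eta},\qquad \varepsilon Q\le2B\tau^{-\eta/2}.\tag{19}$$
The first inequality is arithmetic. For the second, if $t\le1/\delta$, then $M\le2\delta^{-3}B$ by (7) and (10). If $t>1/\delta$, then $\tau\ge\varepsilon^{-1/3}$ and
$$M\le2s_0^3B=2\varepsilon^{-1/120}\delta^{-3}B\le2\tau^{\eta/2}\delta^{-3}B .$$

Fix a smooth function $\chi:\mathbf R\to[0,1]$ equal to $1$ on $[-9,9]$ and to $0$ outside $[-10,10]$, and let
$$f(x)=e_t(x)\,\chi(\|x\|^2/R^2).$$
Since $tR^2\ge\tau\ge1$, we have $\|f^{(j)}(x)\|\le cL^j$ for all $x$ and all $j\le K$.

The following construction lowers the degree of a polynomial. Let $W$ have degree at most $k$ in $X_1,\dots,X_N$, where $1\le k\le m$. Let $A_1,\dots,A_K$ be disjoint subsets of $\{1,\dots,N\}$ with $N'$ elements each. Put
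$$D_i=\sum_{I\subset A_i,\,|I|=k}h_k(X_I),\qquad W^J=W-\sum_{i\in J}D_i,\quad J\subset\{1,\dots,K\}.$$
The $D_i$ are independent, and $\mathbf E\|D_i\|^p\le c(N'/n)^k\mu(W)$ by (14). A $K$-fold difference of $f$ with steps $D_1,\dots,D_K$ is bounded by $cL^K\prod\|D_i\|$, at whatever point it is taken. Hence
$$\Bigl|\sum_J(-1)^{|J|}\,\mathbf Ef(S_N+b+W^J)\Bigr|\le c\bigl(L^p(N'/n)^k\mu(W)\bigr)^{K/p}.\tag{20}$$

Now let $J\ne\emptyset$ and $i=\min J$, and fix the observations outside $A_i$. Then $W^J$ becomes a polynomial $\widetilde W^J$ of degree at most $k-1$ in the $N'$ observations of $A_i$. Its kernels are
$$\tilde h_j(\cdot)=\sum_Ih_{j+|I|}(\cdot,X_I),\qquad 0\le j\le k-1 .$$
Here $I$ runs over the subsets of $\{1,\dots,N\}\setminus A_i$ with $|I|\le k-j$, except that for $j=0$ the $k$-element subsets of the blocks $A_l$, $l\in J$, are omitted. Applying (14) for each value of $|I|$, we get
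$$\mathbf E\mu(\widetilde W^J)\le c\mu(W).\tag{21}$$
Under this conditioning, the summands of $S_N$ outside $A_i$ are absorbed into $b$.

**LEMMA 8.** *Let $1/\rho\le t\le T$, and let $W$ be a polynomial of degree at most $k\le m$ in $X_1,\dots,X_N$. For $0<s\le\min(s_0,tN/n)$ and $b\in H$,*
$$|\mathbf Ef(S_N+b+W)|\le c\bigl(\Lambda(s)+Q\mu(W)\bigr).$$

*Proof.* Write $\mu=\mu(W)$, and note that $\tau^{-3}\le\Lambda(\tau)\le\Lambda(s)$. We argue by induction on $k$.

Let $k\le1$. For a fixed Schwartz function $\hat\chi$ we have
$$f=\int\hat\chi(u)\,e_{t+u/R^2}\,du .$$
The range $|u|>tR^2/2$ contributes at most $c\tau^{-3}$. In the remaining range apply Lemma 3 with $s/2$ in place of $s$ and with $h=h_1+\bar\xi-\xi$. This gives the bound $c\Lambda(\min(s,1/v))$, where $v\le c\varepsilon^{1/6}(\mu+\varepsilon)$.

If $v\le1/s$, we are done. Otherwise $v>\varepsilon^{2/5}$, and since $\varepsilon$ is small, $v\le c\varepsilon^{1/6}\mu\le c\tau^{-\eta}\mu$. Hence $\Lambda(1/v)\le vM\le cQ\mu$.

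Let $k\ge2$. We choose the size of the blocks according to $\mu$. Put $\nu=\rho^2\tau^{-\eta}\mu$ and $s'=\min(s,\nu^{-1/2})$. By the definition of $M$,
$$\Lambda(s')\le\Lambda(s)+\nu M=\Lambda(s)+Q\mu .\tag{22}$$
If $s'\le K$, the assertion follows from $|f|\le1\le c\Lambda(s')$. Otherwise use the construction above with $N'=[s'n/(Kt)]$. Then $KN'\le N$ and $s'/(2K)\le tN'/n\le s'$. By (19),
$$L^p(N'/n)^k\mu\le\frac{L^p\mu}{\nu t^2}=L^p\tau^{\eta-2}\le\tau^{-2\eta},$$
so the right side of (20) is at most $c\tau^{-3}$.

For each $J\ne\emptyset$, apply the induction hypothesis conditionally, with $s'/(2K)$ in place of $s$, and then use (21). The corresponding term of (20) is at most $c(\Lambda(s')+Q\mu)$ in absolute value. The term with $J=\emptyset$ is the one to be estimated, and (22) finishes the proof. ∎

**LEMMA 9.** *Let $1/\rho\le t\le1/\delta$, and let $W$ be a polynomial of degree at most $k\le m$ in $X_1,\dots,X_N$, where $(2K)^{k-m}n\le N\le n$. For every $b\in H$, the quantity*
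$$\mathcal R(W)=\mathbf E\bigl[f(S_N+b+W)-f(S_N+b)-f'(S_N+b)W\bigr]$$
*satisfies $|\mathcal R(W)|\le cQ\mu(W)$.*

*Proof.* Let $f_l(x)=\mathbf Ef(S_l+x)$, where $(2K)^{-m}n/(2m+2)\le l\le n$. Lemma 8 with $W=0$ gives $|f_l|\le c\Lambda(t)$, and also $\|f_l^{(K)}\|\le cL^K$. On each line in $H$ apply the Landau–Kolmogorov inequality
$$\|\phi^{(j)}\|_\infty\le c\|\phi\|_\infty^{1-j/K}\|\phi^{(K)}\|_\infty^{j/K}.$$
Since $\Lambda(t)\ge\tau^{-3}$ and $6/K=\eta$, we obtain
$$\sup_x\|f_l^{(j)}(x)\|\le cL^j\tau^\eta\Lambda(t),\qquad j=1,2.\tag{23}$$
Put $\mu=\mu(W)$ and $\omega=L^p\mu$. By (19) and $M\ge\max(1,t^2\Lambda(t))$,
$$\omega\tau^{2\eta}\Lambda(t)\le Q\mu,\qquad \omega\tau^{-2}\le Q\mu .\tag{24}$$

We again use induction on $k$. For $k=0$ we have $W=h_0$, and (23) gives
$$|\mathcal R(W)|\le c\tau^\eta\Lambda(t)\min(L\|h_0\|,L^2\|h_0\|^2)\le c\tau^\eta\Lambda(t)\,\omega\le cQ\mu .$$

Let $k\ge1$, and suppose first that $\omega\le\tau^{-\eta}$. Use the construction with $N'=[N/K]\ge N/(2K)$. In $\sum_J(-1)^{|J|}\mathcal R(W^J)$ the terms that are affine in $W^J$ cancel. By (20), the absolute value of this sum is at most $c\omega^{K/p}\le c\omega\tau^{-2}\le cQ\mu$. For $J\ne\emptyset$, the induction hypothesis, applied conditionally, and (21) give $|\mathcal R(W^J)|\le cQ\mu$. The same bound therefore holds for $J=\emptyset$.

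Suppose now that $\omega\tau^\eta>1$. We estimate the three terms of $\mathcal R(W)$ separately. By Lemma 8, the first two are bounded by $c(\Lambda(t)+Q\mu)$.

For the third, split $\{1,\dots,N\}$ into $m+1$ blocks with at least $N/(2m+2)$ elements each. Assign each set $I$ occurring in $W$ to the first block that it does not meet. This represents $W$ as a sum of $m+1$ parts, each independent of the observations in its own block. By (14), each part has first absolute moment at most $c\mu^{1/p}$. Integrating over that block first and using (23), we find
$$|\mathbf Ef'(S_N+b)W|\le c\tau^\eta\Lambda(t)\,\omega^{1/p}.$$
Both $1$ and $\omega^{1/p}$ are at most $\omega\tau^\eta$. Thus $|\mathcal R(W)|\le c\omega\tau^{2\eta}\Lambda(t)+cQ\mu$, and (24) applies. ∎

**LEMMA 10.** *The characteristic function $\varphi$ of $\|S_n+W_n-a\|^2$ satisfies*
$$\int_0^T|\varphi(t)-\varphi_0(t)|\,\frac{dt}t\le cB .$$

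*Proof.* Put $Z=S_n-a$ and $r(g)=g(Z+W_n)-g(Z)-g'(Z)W_n$. Then
$$\varphi(t)-\varphi_0(t)=\mathbf Ee_t'(Z)W_n+\mathbf E\,r(e_t),\qquad |r(e_t)|\le(t+2t^2\|Z\|^2)\|W_n\|^2 .\tag{25}$$

For $t\le1/\rho$, Lemmas 1, 2 and 7 give $|\varphi-\varphi_0|\le c\varepsilon\tau^{1/2}$. This range contributes at most $c\varepsilon$.

Let $1/\rho\le t\le1/\delta$. The function $e_t-f$ is bounded by $1$ and vanishes for $\|x\|\le3R$. If $\|S_n\|\le R$, then $\|Z\|\le2R$, and so $|r(e_t-f)|\le R^{-2}\|W_n\|^2$. If $\|S_n\|>R$, then (25) and $\|f''\|\le cL^2$ give $|r(e_t-f)|\le ct^2\|S_n\|^2\|W_n\|^2$. Hence, by Lemmas 1 and 2,
$$\mathbf E|r(e_t-f)|\le c\varepsilon R^{-2}+ct^2R^{-60}\,\mathbf E\|S_n\|^{62}\|W_n\|^2\le c\varepsilon\tau^{-2\eta}.$$
Lemma 9 gives $|\mathbf E\,r(f)|\le c\varepsilon Q$. Together with Lemma 7, (10) and (19), these bounds yield
$$|\varphi(t)-\varphi_0(t)|\le cB(\tau^{-4/5}+\tau^{-\eta/2}).$$
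This range therefore contributes at most $cB$.

Finally, let $1/\delta\le t\le T$ and $s=\min(t,s_0)$. We have
$$|\varphi(t)-\mathbf Ef(Z+W_n)|\le\mathbf P\{\|S_n\|>R\}+\mathbf P\{\|W_n\|>R\}\le c\tau^{-3}+c\varepsilon\tau^{-2\eta}.$$
By Lemmas 3 and 8 and (19),
$$|\varphi(t)|+|\varphi_0(t)|\le c\Lambda(s)+cB\tau^{-\eta/2}.$$
It remains to use (11). ∎

Apply Lemma 5 to the distribution function $F$ of $\|S_n+W_n-a\|^2$. Lemmas 6 and 10 give $\sup|F-F_Y|\le cB$. By Lemma 1 and (7), $\Delta_n(a)\le cB+c\varepsilon\le cB$, which is (4). ∎

## 4. Lower estimates

The first proposition shows that no weaker condition on the distribution of $\|g_k\|$ can replace $\gamma_k<\infty$. For real kernels of degree two, compare [1].

**PROPOSITION 1.** *Let $2\le k\le m$, let $V$ be a covariance operator with trace $1$, and let $\zeta\ge0$ be an integrable random variable. There is a kernel of degree $m$ for which $g_1$ is Gaussian with covariance $V$, $\|g_k\|$ is distributed as $\zeta$, the other canonical functions vanish, and for all $n\ge m$*
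$$\Delta_n(0)\ge c(m)^{-1}\min\bigl(1,\ n^k\,\mathbf P\{\zeta>4mn^{k-1/2}\}\bigr).$$
*For this kernel, $\Delta_n(0)=O(n^{-1/2})$ implies $\gamma_k<\infty$.*

*Proof.* Let $X_i=(Y_i,r_i,\omega_i)$ have independent components: a copy of $Y$, a symmetric sign, and a uniform point of $\mathbf R/\mathbf Z$. Choose a function $\phi\ge0$ such that $\phi(\omega_1)$ is distributed as $\zeta$, and a unit vector $e$. Define
$$g_1(X_i)=Y_i,\qquad g_k(X_I)=\phi\Bigl(\sum_{i\in I}\omega_i\Bigr)\Bigl(\prod_{i\in I}r_i\Bigr)e .$$
Let $\Phi$ be the sum of these functions over all one-element and $k$-element subsets of its arguments. Then $\widehat U_n$ is distributed as $Y+W$, where $W$ is the term of order $k$ and is independent of $Y$.

The sums $\sum_{i\in I}\omega_i$, $|I|=k$, are uniform and pairwise independent. Put $z=\binom nk\mathbf P\{\zeta>4mn^{k-1/2}\}$. By the second moment inequality, with probability at least $z/(1+z)$ some monomial $\prod_{i\in I}r_i$ in $W$ has a coefficient of norm greater than $4$. For any values of the other signs, this coefficient is the average of $W\prod_{i\in I}r_i$ over the $2^k$ values of $(r_i)_{i\in I}$. Hence
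$$\mathbf P\{\|W\|>4\}\ge2^{-k}z/(1+z).$$

The difference $\mathbf P\{\|Y\|<2\}-\mathbf P\{\|Y+x\|<2\}$ is nonnegative by Anderson's inequality. For $\|x\|>4$ it is at least $1/2$, by Chebyshev's inequality. Thus $\Delta_n(0)\ge\frac12\mathbf P\{\|W\|>4\}$, which proves the estimate. The last assertion follows from $(k-\frac12)p_k=k+\frac12$ and the monotonicity of the tail of $\zeta$. ∎

The second proposition shows that (4) has the correct order jointly in the spectrum, the center and $\gamma n^{-1/2}$. We follow Senatov's idea [15] of placing the center in a non-Gaussian direction of small variance. The Gaussian-plus-Poisson form of his example, and the use of an exponential test function, also appear in [12].

**PROPOSITION 2.** *Let $V_0$ be a covariance operator with trace $1$, let $e$ be a unit vector with $V_0e=0$, and put $\lambda_j^0=\lambda_j(V_0)$. Let $n\ge m$, $\varepsilon\ge n^{-1/2}$ and $\rho\ge1$ satisfy $\delta:=\rho\varepsilon^{1/3}\le1$. Then there are a kernel with $g_2=\dots=g_m=0$, depending on these data, and a center $a$ with $\|a\|\le\rho$, such that*
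$$V=V_0+\alpha\,e\otimes e,\qquad 0<\alpha\le\max(\delta,\lambda_6^0),\qquad \gamma n^{-1/2}\le c\varepsilon,$$
$$\Delta_n(a)\ge c^{-1}\prod_{j=1}^6\Bigl(\frac\delta{\max(\delta,\lambda_j^0)}\Bigr)^{1/2},$$
*where $c$ is an absolute constant.*

For $j\le6$ the numbers $\max(\delta,\lambda_j)$ and $\max(\delta,\lambda_j^0)$ differ by a factor of at most $2$. So for these kernels the two sides of (4) are of the same order. Taking $V_0$ of rank $d$, $\rho=1$ and $\varepsilon=n^{-1/2}$, we see that the exponent $d/12$ in (5) cannot be increased.

*Proof.* Put $w=\max(\delta,\lambda_6^0)$, $\kappa=(\delta/w)^3\le1$ and $s=c_0w/\rho$, where the absolute constant $c_0\le1/2$ is chosen below. Let $Y_0$, $\mathcal N$, $\Pi$ be independent, with $Y_0$ centered Gaussian with covariance $V_0$, $\mathcal N$ standard normal, and $\Pi$ Poisson with mean $\kappa/n$. Take $\Phi=\sum_{i\le m}g_1(x_i)$ with
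$$g_1(X_1)=Y_0+s\bigl(\mathcal N+n^{1/2}(\Pi-\kappa/n)\bigr)e,\qquad a=\rho e/\sigma .$$
Then $\alpha=s^2(1+\kappa)\le w$ and $\mathbf E\|g_1\|^3\le c(1+s^3\kappa n^{1/2})\le c\varepsilon n^{1/2}$.

The vectors $\sigma\widehat U_n$ and $\sigma Y$ are distributed as $Y_0+sZe$ and $Y_0+sZ'e$, where $Z$ and $Z'$ are independent of $Y_0$ and have the laws
$$e^{-\kappa}\sum_{j\ge0}\frac{\kappa^j}{j!}\,N(j-\kappa,1)\qquad\text{and}\qquad N(0,1+\kappa).$$
Let $\nu$ be the first law minus the second. Comparing each of the two densities with the standard normal density, we find $\int e^{2|z|}\,|\nu|(dz)\le c\kappa$. Moreover,
$$\int e^z\,\nu(dz)=e^{1/2}\bigl(e^{\kappa(e-2)}-e^{\kappa/2}\bigr)\ge\kappa/5 .$$
Put $\psi(z)=-z+sz^2/(2\rho)$. Since $|e^{-\psi(z)}-e^z|\le c_0e^{2|z|}$, we can fix $c_0$ so that $\int e^{-\psi}d\nu\ge\kappa/10$.

Let $\varkappa_1\ge\varkappa_2\ge\cdots$ be the eigenvalues of $V_0$, and let $l\le5$ be the number of $j$ with $\lambda_j^0>w$. Set
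$$u=\frac1{2s\rho}=\frac1{2c_0w},\qquad \Theta=u\Bigl(\|Y_0\|^2-\sum_{j>l}\varkappa_j\Bigr),\qquad A=\prod_{j\le l}(1+2u\varkappa_j)^{-1/2}.$$
We have $0\le x-\frac12\log(1+2x)\le x^2$ for $x\ge0$, and $\lambda_{l+1}^0\le w$. Hence
$$\mathbf Ee^{-\Theta}\ge A,\qquad \mathbf Ee^{-2\Theta}\le A\exp(4u^2w^2)\le cA .$$

An affine change of the squared radius shows that $\Delta_n(a)=\sup_x|D(x)|$, where
$$D(x)=\int\mathbf P\{\Theta+\psi(z)<x\}\,\nu(dz).$$
Markov's inequality gives $|D(x)|\le c\kappa Ae^{2x}$. Therefore
$$\frac{\kappa A}{10}\le\mathbf Ee^{-\Theta}\int e^{-\psi}d\nu=\int e^{-x}D(x)\,dx\le\int e^{-x}\min\bigl(\Delta_n(a),c\kappa Ae^{2x}\bigr)dx=2\bigl(c\kappa A\,\Delta_n(a)\bigr)^{1/2}.$$
Thus $\Delta_n(a)\ge\kappa A/c$. Finally, $1+2u\varkappa_j\le c\lambda_j^0/w$ for $j\le l$, and
$$\kappa\prod_{j\le l}\Bigl(\frac w{\lambda_j^0}\Bigr)^{1/2}=\prod_{j=1}^6\Bigl(\frac\delta{\max(w,\lambda_j^0)}\Bigr)^{1/2}=\prod_{j=1}^6\Bigl(\frac\delta{\max(\delta,\lambda_j^0)}\Bigr)^{1/2}.\qquad∎$$

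## REFERENCES

[1] V. Bentkus, F. Götze, and R. Zitikis, *Lower estimates of the convergence rate for U-statistics*, Ann. Probab., 22 (1994), pp. 1707–1714.

[2] Yu. V. Borovskikh, *On a normal approximation of U-statistics*, Teor. Veroyatnost. i Primenen., 45 (2000), pp. 469–488.

[3] Yu. V. Borovskikh, M. L. Puri, and V. V. Sazonov, *Normal approximation of U-statistics in Hilbert space*, Theory Probab. Appl., 41 (1997), pp. 405–424.

[4] Z.-J. Cai, J.-C. Yang, and Z.-S. Zhang, *Improved Berry–Esseen bounds for multivariate nonlinear statistics in convex distance*, arXiv:2610.10022, 2026.

[5] H. Callaert and P. Janssen, *The Berry–Esseen theorem for U-statistics*, Ann. Statist., 6 (1978), pp. 417–421.

[6] N. Chakraborty and S. Das, *Berry–Esseen bounds and bootstrap approximations for the Hilbert-space norm of U-statistics*, arXiv:2608.25463, 2026.

[7] L. V. Gadasina, *A Berry–Esseen bound for U-statistics*, J. Math. Sci. (N.Y.), 128 (2005), pp. 2522–2537.

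[8] F. Götze, *Asymptotic expansions for bivariate von Mises functionals*, Z. Wahrsch. Verw. Gebiete, 50 (1979), pp. 333–355.

[9] F. Götze, A. Naumov, V. Spokoiny, and V. Ulyanov, *Large ball probabilities, Gaussian comparison and anti-concentration*, Bernoulli, 25 (2019), pp. 2538–2563.

[10] V. S. Korolyuk and Yu. V. Borovskikh, *Approximation of nondegenerate U-statistics*, Theory Probab. Appl., 30 (1986), pp. 439–450.

[11] V. S. Korolyuk and Yu. V. Borovskikh, *Theory of U-statistics*, Kluwer, Dordrecht, 1994.

[12] A. Naumov, S. Samsonov, V. Spokoiny, and V. Ulyanov, *Effective-dimension bounds in the central limit theorem for Euclidean balls*, arXiv:2610.12722, 2026.

[13] V. V. Petrov, *Sums of Independent Random Variables*, Springer-Verlag, Berlin, 1975.

[14] I. Pinelis, *Optimum bounds for the distributions of martingales in Banach spaces*, Ann. Probab., 22 (1994), pp. 1679–1706.

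[15] V. V. Senatov, *Four examples of lower estimates in the multidimensional central limit theorem*, Teor. Veroyatnost. i Primenen., 30 (1985), pp. 750–758.

[16] Q.-M. Shao and Z.-S. Zhang, *Berry–Esseen bounds for multivariate nonlinear statistics with applications to M-estimators and stochastic gradient descent algorithms*, arXiv:2102.04923, 2021.

[17] A. N. Tikhomirov, *On the convergence rate in the central limit theorem for weakly dependent random variables*, Theory Probab. Appl., 25 (1980), pp. 790–809.

[18] V. V. Yurinskii, *On the accuracy of Gaussian approximation for the probability of hitting a ball*, Theory Probab. Appl., 27 (1983), pp. 280–289.

[19] B. A. Zalesskii, V. V. Sazonov, and V. V. Ul'yanov, *A precise estimate of the rate of convergence in the central limit theorem in Hilbert space*, Math. USSR-Sb., 68 (1991), pp. 453–482.
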